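# ESTIMATING TRACES WHEN THE NOISE AVOIDS THE QUERY DIRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A noisy matrix–vector product can still carry an accurate quadratic form. We ask what the noise in the remaining directions costs. Consider a $d$-dimensional positive semidefinite matrix with trace in $[1,2]$, and unit queries whose centered noise has energy at most $\sigma^2$ and query-direction variance at most $\rho\sigma^2$. The constant-confidence cost of relative error $\varepsilon$ is known for $\rho\ge1/d$. We treat all $0\le\rho\le1$. Put $S=d\sigma^2$ and $D=d^2\rho\sigma^2$. For causal noise, whose law may depend on the observed history, the minimax cost is

$$D\varepsilon^{-2}+\min\left\{d,\ \varepsilon^{-2},\ \varepsilon^{-1}+\min(S^{1/3},S^{1/6})\,\varepsilon^{-4/3}\right\}$$

up to a factor $O(\log^{1/6}(1/\varepsilon))$, and up to a constant when $S\le1/\log(1/\varepsilon)$. The lower bound covers adaptive real-valued queries. The exponent $1/6$ is attained by using quadratic forms to choose which products to measure. For memoryless noise we prove the same upper bound and a weaker lower bound. In both models, the known formula underestimates the cost by a worst-case factor that diverges as $d\rho\to0$.

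## 1 INTRODUCTION

A machine that computes $Av$ and transmits it through an unbiased compressor can also transmit the scalar $v^\top Av$ uncompressed. The receiver then corrects the component along $v$. The remaining error is centered, has no more energy than before, and is orthogonal to the query. We call such error *transverse*.

Transverse noise does not affect an average of quadratic forms, which estimates a positive semidefinite (PSD) trace with $O(\varepsilon^{-2})$ calls. It does affect the low-rank approximation, or *pilot*, that lets Hutch++ use $O(\varepsilon^{-1})$ calls (Meyer et al., 2021).

Anonymous (2026), hereafter the source paper, proves that noisy trace estimation has query complexity of order

$$q_0=\min\{d,\varepsilon^{-1}\}+D\varepsilon^{-2}\qquad\text{when }\rho\ge1/d.\tag{1}$$

Its Theorem 1 covers memoryless noise, and its Proposition 13 covers causal noise. In that range, directional noise is expensive enough to absorb the cost of a noisy pilot. If (1) extended to $\rho=0$, one extra scalar would make compression free.

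We show how far (1) extends and what replaces it. Below $\rho=1/d$, the pilot has a cost of its own. For causal noise this cost follows two power laws, both with accuracy exponent $4/3$. Averaging repeated products attains the first. The second comes from searching for directions in which the product is unusually large. A single family of hard matrices shows that neither exponent can be improved.

## 2 THE QUERY COST OF TRANSVERSE NOISE

Let $d\ge2$ and $0<\varepsilon<1/8$. The matrix $A\succeq0$ has trace $\tau\in[1,2]$. A unit query $v_t$ returns $Av_t+\xi_t$. Given any history of queries and responses and any current query,

$$\mathbb E\xi_t=0,\qquad \mathbb E\|\xi_t\|^2\le\sigma^2,\qquad \mathbb E(v_t^\top\xi_t)^2\le\rho\sigma^2.\tag{2}$$

A *causal* noise kernel may depend on the history and query, but not on the algorithm's private randomness. A *memoryless* kernel does not depend on the history. An instance is a matrix together with a kernel.

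An algorithm knows $d,\varepsilon,\sigma,\rho$ and may use exact arithmetic. It is *successful* if $|\widehat\tau-\tau|\le\varepsilon\tau$ with probability at least $0.9$ on every instance. Let $q_{\rm mem}\le q_{\rm cau}$ be the smallest bounded query counts in the two models. Write $L=\log(1/\varepsilon)$ and

$$F(x)=D\varepsilon^{-2}+\min\{d,\ \varepsilon^{-2},\ \varepsilon^{-1}+x\}.$$

The letters $c,C$ denote positive absolute constants.

**Theorem 1 (Causal noise).** *For all $\sigma\ge0$ and $0\le\rho\le1$,*

$$c\,F\!\left(\min\{S^{1/3},(S/L)^{1/6}\}\,\varepsilon^{-4/3}\right)\le q_{\rm cau}\le C\,F\!\left(\min\{S^{1/3},S^{1/6}\}\,\varepsilon^{-4/3}\right).$$

**Theorem 2 (Memoryless noise).** *For the same parameters,*

$$q_{\rm mem}\ge c\,F\!\left(S^{1/4}\varepsilon^{-1}+\sigma^{1/2}\varepsilon^{-3/2}\right).$$

Table 1: Causal query orders for $\rho=0$ and $d\ge\varepsilon^{-2}$. Formula (1) would give $\varepsilon^{-1}$ in every row. The last row uses Theorem 2.

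| Noise envelope | Query order | Gap between bounds |
|---|---|---|
| $S\le\varepsilon$ | $\varepsilon^{-1}$ | $O(1)$ |
| $\varepsilon\le S\le1/L$ | $S^{1/3}\varepsilon^{-4/3}$ | $O(1)$ |
| $1/L\le S\le1$ | $S^{1/3}\varepsilon^{-4/3}$ | $O(L^{1/6})$ |
| $1\le S\le\varepsilon^{-4}$ | $S^{1/6}\varepsilon^{-4/3}$ | $O(L^{1/6})$ |
| $S\ge\varepsilon^{-4}$ | $\varepsilon^{-2}$ | $O(1)$ |

**Where the exponents come from.** Suppose $A$ has $k$ eigenvalues equal to $1/k$. A random product has squared norm about $1/(kd)$, so resolving it takes about $kS$ repetitions. Spending $w\ge k$ quadratic forms on the choice of direction raises that squared norm by a factor $w/k$. The cost per direction becomes $w+k^2S/w$, which for $S>1$ is smallest at $w=k\sqrt S$. A pilot therefore costs $k+k^2\min\{S,\sqrt S\}$ calls, to be balanced against $1/(k\varepsilon^2)$ residual calls.

**Corollary 3 (The range $\rho\ge1/d$ is sharp in order).** *Fix $0<\alpha\le1$ and let $\rho=\alpha/d$. Then*

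$$\sup_{d,\sigma,\varepsilon}\frac{q_{\rm cau}}{q_0}=\Theta(\alpha^{-1/3}),\qquad \sup_{d,\sigma,\varepsilon}\frac{q_{\rm mem}}{q_0}=\Omega(\alpha^{-1/5}).$$

*Proof.* Since $D=\alpha S$, we have $S^{1/3}\varepsilon^{-4/3}\le\alpha^{-1/3}(D\varepsilon^{-2}+\varepsilon^{-1})$, which gives the upper bound. For the lower bounds, take $\varepsilon$ sufficiently small and $S=\varepsilon/\alpha$. Use $d=\lceil\alpha^{-1/3}/\varepsilon\rceil$ in Theorem 1 and $d=\lceil\alpha^{-1/5}/\varepsilon\rceil$ in Theorem 2. □

**Gaussian tools.** The proofs use three standard facts.

- **(G1)** For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of $s_{\max}\le\sqrt a+\sqrt b+t$ and $s_{\min}\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001).
- **(G2)** Expose linear functionals of a standard Gaussian array, choosing each from earlier values and independent randomness. The component orthogonal to the exposed functionals remains conditionally standard Gaussian. This follows from rotation invariance by induction.
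- **(G3)** Let $\Xi$ be an $n\times n$ GOE matrix, with diagonal variance $2$ and off-diagonal variance $1$. The total variation distance between $n^4I+n^2\Xi$ and a standard Wishart matrix with $n^4$ degrees of freedom tends to zero (Bubeck et al., 2016, Theorem 4; Jiang & Li, 2015).

## 3 TURNING ACCURATE QUADRATIC FORMS INTO A BETTER PILOT

We retain the source paper's complete correction. Given a pilot $B$ and responses $\mathcal O(u_i)$ to $m$ independent sphere probes, output

$$\widehat\tau=\operatorname{tr}B+\frac dm\sum_{i=1}^m u_i^\top(\mathcal O(u_i)-Bu_i).$$

Its conditional mean squared error is at most

$$\bigl(2\|A-B\|_F^2+D\bigr)/m.\tag{3}$$

Indeed, each scaled quadratic form has variance at most $2\|A-B\|_F^2$, its noise adds at most $D$, and the centered observations are martingale differences. This argument holds for every $\rho$.

Put $\psi=\min\{S,\sqrt S\}$. For an integer $k\ge1$, set

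$$s=100k,\qquad w=s\max\{1,\lceil\sqrt S\rceil\},\qquad h=\max\{1,\lceil k\psi\rceil\}.$$

Nonunit vectors are queried by normalizing them and rescaling the response.

**Algorithm 1: A pilot with selected query directions**

1. Draw standard Gaussian $G\in\mathbb R^{d\times s}$ and $\Omega\in\mathbb R^{d\times w}$. If $\|[G\ \Omega]\|_{\rm op}>3\sqrt d$, return $B=0$.
2. If $S\le1$, set $V=G$. Otherwise measure each entry of $\Omega^\top AG$ with two calls, using
$$4\omega^\top Ag=(\omega+g)^\top A(\omega+g)-(\omega-g)^\top A(\omega-g).$$
Call the result $\Omega^\top AG+E_0$. Let $Q_0$ be an orthonormal basis of its range, and set $V=\Omega Q_0$.
3. Average $h$ responses per column to obtain $AV+E_1$. Let $Q$ be an orthonormal basis of its range.
4. Average $h$ responses per column to obtain $AQ+E_2$. Return $B=Q(AQ+E_2)^\top$.

**Lemma 4 (Pilot error).** *If $kD\le1$ and $d\ge w+s$, Algorithm 1 uses $O(k+k^2\psi)$ calls. For every causal oracle, it returns $\|A-B\|_F^2\le C/k$ with probability at least $0.95$.*

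Step 2 reads only quadratic forms, so transverse noise does not affect it. Appendix A proves the lemma and the upper bound of Theorem 1.

## 4 A HIDDEN RANK FORCES MANY FULL PRODUCTS

Once an algorithm finds a vector in the dominant range of $A$, further products with that vector can have very small relative noise. A hard instance must therefore withstand Krylov iteration. Ours has two nearby eigenvalue clusters, and the unknown is their size.

### 4.1 THE HARD MATRICES

Fix a large absolute constant $K_0$ and a small absolute constant $c_0$. Call a pair of integers $(n,K)$ *admissible* if $20$ divides $K$ and

$$K_0\le K\le n\le c_0d,\qquad Kn\le c_0\varepsilon^{-2}.$$

Here $n$ is the query budget. Put $j=K/20$ and $\eta=\sqrt{K/n}/100$.

Draw $r$ uniformly from $\{2K/5,\dots,3K/5\}$, and let $P$ be a uniformly random rank-$r$ orthogonal projector on $\mathbb R^K$. Let $Y\in\mathbb R^{d\times K}$ have independent $N(0,M)$ rows, where $M=I+\eta P$. With an independent standard Gaussian $Z\in\mathbb R^{d\times n^4}$, define

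$$A=\frac{YY^\top+n^{-6}ZZ^\top}{Kd}.\tag{4}$$

The small second term limits the information in an exact quadratic form.

Let $\mathcal E$ be the event that $\|Y\|_{\rm op}^2\le10d$ and $|K(\tau-1)-\eta r|\le\eta/4$. Given $P$, the variable $\|Y\|_F^2/d$ has mean $K+\eta r$ and variance at most $3K/d=O(c_0\eta^2)$. Also $\mathbb E[n^{-6}\|Z\|_F^2/d]=n^{-2}$. Chebyshev's inequality, Markov's inequality and (G1) give $\Pr(\mathcal E)\ge0.99$.

On $\mathcal E$ the trace lies in $[1,2]$. Admissibility gives $2K\varepsilon<\eta/4$. Hence, on $\mathcal E$, the integer $\widehat r$ nearest to $K(\widehat\tau-1)/\eta$ equals $r$ whenever the trace estimate is accurate.

**Lemma 5 (The rank stays hidden).** *Give a procedure $n$ independent samples from $N(0,M)$ and at most $j$ adaptive exact products with $P$. It identifies $r$ with probability at most $1/2+10/K+2e^{-K/2}$.*

The products may depend on the samples. Appendix B handles this dependence by showing that the posterior of $r$ has no sharp peak.

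### 4.2 TWO ORACLES WITH EXACT QUADRATIC FORMS

Assume $K^2S\ge1$. Maintain an orthogonal projector $\Pi_t$ on $\mathbb R^K$, starting from $\Pi_0=0$. At query $v_t$, put

$$b_t=(I-\Pi_{t-1})Y^\top v_t,\qquad f_t=\frac{n^{-6}ZZ^\top v_t}{Kd}.$$

The causal oracle uses $e_t=b_t$, and the memoryless oracle uses $e_t=Y^\top v_t$. Draw independent Bernoulli variables $J_t,J_t'$ with means

$$p_t=\min\left\{1,\frac{20\|e_t\|^2}{K^2S}\right\},\qquad p_t'=\min\left\{1,\frac{2\|f_t\|^2}{\sigma^2}\right\},$$

and set

$$\xi_t=(I-v_tv_t^\top)\left[\left(\frac{J_t}{p_t}-1\right)\frac{Ye_t}{Kd}+\left(\frac{J_t'}{p_t'}-1\right)f_t\right].\tag{5}$$

A term with $e_t=0$ or $f_t=0$ is read as zero. The noise is centered and orthogonal to $v_t$. On $\mathcal E$, each bracketed term has energy at most $\sigma^2/2$, whatever the state. Thus (2) holds with $\rho=0$.

Call $J_t=1$ a *reveal*. At a reveal, obtain $\Pi_t$ by adding $Pb_t$ and $(I-P)b_t$ to the range of $\Pi_{t-1}$. Otherwise keep $\Pi_t=\Pi_{t-1}$. Every $\Pi_t$ commutes with $P$, and a reveal puts $Y^\top v_t$ in its range.

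For the memoryless oracle, $\Pi_t$ is only bookkeeping. The causal kernel must recover its state from the observed history. Formally, it updates whenever the response differs from the value given by $J_t=J_t'=0$. Appendix C checks that this agrees almost surely with the rule above on the runs we analyze.

**The reduced and ideal runs.** The *reduced run* forces every $J_t'=0$, and forces $J_t=0$ after $j$ reveals. Its response, multiplied by $Kd$, is

$$\zeta_tv_t+(I-v_tv_t^\top)Y\left[Y^\top v_t-e_t+J_te_t/p_t\right],\tag{6}$$

where $\zeta_t=\|Y^\top v_t\|^2+n^{-6}\|Z^\top v_t\|^2$. For both oracles, (6) is a function of $v_t,\zeta_t,J_t,\Pi_{t-1},\Pi_t$ and $Y\Pi_t$.

Choose orthonormal $u_1,\dots,u_n$ online so that $v_t\in\operatorname{span}(u_1,\dots,u_t)$. Write $U_t=[u_1,\dots,u_t,0,\dots,0]\in\mathbb R^{d\times n}$ and $a_t=U_t^\top v_t$.

The reduced run uses $Z$ only through the Gram matrix of the vectors $Z^\top u_t$. By (G2), this matrix is Wishart and independent of $P$, $Y$ and all seeds. The *ideal run* replaces it by $n^4I+n^2\Xi$, so that

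$$\zeta_t=n^{-2}+\left\langle a_ta_t^\top,\ U_t^\top YY^\top U_t+n^{-4}\Xi\right\rangle.\tag{7}$$

Let $N_{\rm rev}\le j$ count its reveals.

**Lemma 6 (Reveals are necessary).** *For either oracle, an $n$-query algorithm that is successful in the corresponding model has $\Pr(N_{\rm rev}=j)\ge1/4$ in the ideal run.*

**Lemma 7 (Large products must be paid for).** *For the causal oracle and any $n$-query algorithm, the ideal run satisfies*

$$\mathbb E\sum_{t=1}^nJ_t\|b_t\|^2\le C(K^2+n\log n).$$

Both lemmas are proved in Appendix C.

### 4.3 PROOF OF THE LOWER BOUNDS

Let $(n,K)$ be admissible, with $K^2S\ge1$, and suppose a successful $n$-query algorithm exists.

**Causal noise.** Let $\bar p_t$ equal $p_t$ before the cap is reached and zero afterwards. Cauchy–Schwarz and the definition of $p_t$ give

$$(\mathbb EN_{\rm rev})^2\le n\sum_t\mathbb E\bar p_t^{\,2}\le\frac{20n}{K^2S}\,\mathbb E\sum_tJ_t\|b_t\|^2.$$

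Lemma 6 gives $\mathbb EN_{\rm rev}\ge K/80$. By Lemma 7, $K^4S\le Cn(K^2+n\log n)$. Since $\log n\le2L$,

$$n\ge cK^2\min\{S,\sqrt{S/L}\}.\tag{8}$$

**Memoryless noise.** Always $\|e_t\|\le\|Y\|_{\rm op}$, so (G1) gives $\mathbb EN_{\rm rev}\le Cn/(K^2\sigma^2)$. Up to and including the first reveal, identity (13) in Appendix C gives $e_t=Xa_t$, where $X$ has $n$ independent $N(0,M)$ columns. Hence

$$\Pr(N_{\rm rev}\ge1)\le\frac{20n\,\mathbb E\|X\|_{\rm op}^2}{K^2S}\le\frac{Cn^2}{K^2S}.$$

Lemma 6 now yields

$$n\ge cK^3\sigma^2\qquad\text{and}\qquad n\ge cK\sqrt S.\tag{9}$$

If $K^2S<1$, then (8) and (9) hold trivially, because $K\le d$.

**Choice of $K$.** Both classes contain the memoryless oracles with total energy at most $\rho\sigma^2$. Applying the source paper's Theorem 1 with envelopes $(\rho\sigma^2,1)$ gives the lower bound $cq_0$ for every $\rho$.

Each inequality in (8)–(9) has the form $n\ge c\theta K^a$ with $a\in\{1,2,3\}$. Put

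$$n_*=\min\{d,\ \varepsilon^{-2},\ (\theta\varepsilon^{-2a})^{1/(a+1)}\},$$

and let $\gamma>0$ be a small absolute constant. If $\gamma n_*<2/\varepsilon$, the bound $cq_0$ is already $\Omega(n_*)$.

Otherwise suppose $n=\lfloor\gamma n_*\rfloor\ge1/\varepsilon$ queries suffice. Let $K$ be the largest multiple of $20$ not exceeding $c_0/(n\varepsilon^2)$. That quantity lies between $c_0/\gamma$ and $n$. For small $\gamma$, the pair $(n,K)$ is therefore admissible and $K\ge c_0/(2n\varepsilon^2)$. It follows that $n^{a+1}\ge c(c_0/2)^an_*^{a+1}$, which is false for small $\gamma$.

Thus $\Omega(n_*)$ queries are necessary. Combining these bounds with $cq_0$ proves the lower bounds in Theorems 1 and 2. □

## 5 RELATED WORK

The closest work is Anonymous (2026), which supplies both oracle models, complete correction and the rate (1). Exact products cost order $\varepsilon^{-1}$ in large dimension (Meyer et al., 2021; Woodruff et al., 2022), while quadratic forms alone cost order $\varepsilon^{-2}$ (Wimmer et al., 2014). Table 1 connects these endpoints. Halikias et al. (2026) study a different obstruction to variance reduction, the absence of transpose products.

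Our pilot builds on Gaussian range finding (Halko et al., 2011) and two-sided sketching (Clarkson & Woodruff, 2009). Several lower-bound devices are also borrowed. Wimmer et al. (2014) expose a factor in place of its quadratic form. Braverman et al. (2020) use Gaussian conditioning for Wishart matrices. Arjevani et al. (2023) delay new information with an unbiased Bernoulli oracle. Russo & Zou (2016) bound selection bias by information, which is the principle behind Lemma 7.

## 6 DISCUSSION

Transverse noise has two thresholds, and they are the same in both models. At $\rho=0$, the rate $O(\varepsilon^{-1})$ holds in all dimensions exactly when $S=O(\varepsilon)$. For $d\ge\varepsilon^{-2}$, a cost of $o(\varepsilon^{-2})$ is possible exactly when $S=o(\varepsilon^{-4})$. Very noisy vectors can thus remain useful. With $\sigma^2=O(1)$ and exact quadratic forms, $O(d^{1/6}\varepsilon^{-4/3})$ calls suffice. This beats both $d$ and $\varepsilon^{-2}$ when $\varepsilon^{-8/5}\ll d\ll\varepsilon^{-4}$.

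Two gaps remain. The factor $L^{1/6}$ comes from charging $O(\log n)$ information to each exact quadratic form. The memoryless bounds differ polynomially between the thresholds. Our causal oracle uses its memory to avoid adding noise to what it has already revealed, and we do not know whether a memoryless oracle can be equally hard.

## A PILOT PROOF AND QUERY SCHEDULE

*Proof of Lemma 4.* The algorithm uses at most $2sh$ calls, plus $2ws$ when $S>1$. This is $O(k+k^2\psi)$.

Let $A_k$ be a best rank-$k$ approximation and $T=A-A_k$, so $\|T\|_F^2\le\tau^2/k\le4/k$. Apply (G1) to $[G\ \Omega]$ and to the components of $G$ and $\Omega$ in the top $k$ eigendirections. With probability at least $0.99$, Step 1 does not stop and, for every matrix $H$ with $d$ columns,

$$\|HA_k\|_F\le\frac2{\sqrt s}\|HA_kG\|_F,\qquad \|HA_k\|_F\le\frac2{\sqrt w}\|HA_k\Omega\|_F.\tag{10}$$

Gaussian second moments give

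$$\mathbb E\|TG\|_F^2\le\frac{4s}k,\qquad \mathbb E\|T\Omega\|_F^2\le\frac{4w}k,\qquad \mathbb E\|\Omega^\top TG\|_F^2\le\frac{4ws}k.$$

Set unused error matrices to zero. After Step 1, $\|\omega\pm g\|^2\le18d$ and each column of $V$ has squared norm at most $9d$. Also $sS/h\le w/k$. Conditional centering and (2) therefore give

$$\mathbb E\|E_0\|_F^2\le41wsD\le\frac{41ws}k,\qquad \mathbb E\|E_1\|_F^2\le\frac{9w}k,\qquad \mathbb E\|E_2\|_F^2\le\frac w{dk}\le\frac1k.$$

With probability at least $0.97$, all six squared norms are at most $200$ times these bounds. Assume both events, and write $R=I-QQ^\top$.

If $S\le1$, then $w=s$ and $RA_kG=-R(TG+E_1)$. By (10), $\|RA_k\|_F=O(k^{-1/2})$.

If $S>1$, put $R_0=I-Q_0Q_0^\top$. The definitions of the two bases give

$$R_0\Omega^\top A_kG=-R_0(\Omega^\top TG+E_0),\qquad RA_k\Omega Q_0=-R(T\Omega Q_0+E_1).$$

The first identity and (10) give $\|A_k\Omega R_0\|_F=O(\sqrt{w/k})$. The second then gives

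$$\|RA_k\Omega\|_F\le\|RA_k\Omega Q_0\|_F+\|A_k\Omega R_0\|_F=O(\sqrt{w/k}).$$

By (10), again $\|RA_k\|_F=O(k^{-1/2})$.

In both cases, $A-B=RA_k+RT-QE_2^\top$ has Frobenius norm $O(k^{-1/2})$. □

*Proof of the upper bound in Theorem 1.* Taking $B=0$ in (3) costs $O((1+D)\varepsilon^{-2})$ calls. Querying each coordinate $\max\{1,\lceil10d\rho\sigma^2\varepsilon^{-2}\rceil\}$ times gives variance at most $\varepsilon^2/10$ with at most $d+10D\varepsilon^{-2}$ calls. It remains to attain the order

$$q_*=\varepsilon^{-1}+\psi^{1/3}\varepsilon^{-4/3}+D\varepsilon^{-2}.$$

Set $k=\lfloor\min\{\varepsilon^{-1},(\psi\varepsilon^2)^{-1/3},D^{-1}\}\rfloor$, with $1/0=\infty$. If $k=0$, then $q_*\ge\varepsilon^{-2}$ and $B=0$ suffices.

Otherwise $k+k^2\psi$ and $1/(k\varepsilon^2)$ are both $O(q_*)$. If $d<w+s=O(k+k\psi)$, use coordinates. In the remaining case, use Algorithm 1 and $m=\lceil C/(k\varepsilon^2)\rceil$ probes with $C$ large enough. Lemma 4, (3) and Chebyshev's inequality give total failure probability at most $0.1$. □

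## B THE POSTERIOR OF THE HIDDEN RANK

**Lemma 8 (Approximate log-convexity in the rank).** *Let $H$ be symmetric on $\mathbb R^N$, with eigenvalues in an interval of length $\Delta$. Put $\Phi_s=\mathbb Ee^{\operatorname{tr}(P_sH)}$, where $P_s$ is a uniform rank-$s$ projector. If $1\le s<N$ and $\ell=N-s+1>2\Delta$, then*

$$\Phi_{s-1}\Phi_{s+1}\ge\kappa\,\Phi_s^2,\qquad \kappa=(1-2\Delta/\ell)^{1/2}.$$

*Proof.* For a subspace $V$, let $\phi(V)$ be the average of $e^{x^\top Hx}$ over its unit sphere. We first show that $\phi(V')\ge\kappa\phi(V)$ whenever $\dim V=\ell$ and $V'$ is a hyperplane in $V$.

The average increases with each eigenvalue of the compression of $H$. By Cauchy interlacing, it suffices to take $V'$ orthogonal to a top eigenvector $u$ of the compression to $V$. Write a uniform unit vector of $V$ as $x=\sqrt{1-t^2}\,z+tu$, with $z$ uniform on the sphere of $V'$ and independent of $t$. Then $x^\top Hx\le z^\top Hz+\Delta t^2$. Since $\mathbb Et^{2i}\le(2i-1)!!/\ell^i$, we have $\mathbb Ee^{\Delta t^2}\le1/\kappa$. This proves the claim.

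Build $P_s$ and $P_{s+1}$ from $P_{s-1}$ by successively adding uniform unit vectors from the current kernel. With $V=\ker P_{s-1}$ and $g=e^{\operatorname{tr}(P_{s-1}H)}$,

$$\Phi_{s-1}=\mathbb Eg,\qquad \Phi_s=\mathbb E[g\,\phi(V)],\qquad \Phi_{s+1}\ge\kappa\,\mathbb E[g\,\phi(V)^2].$$

Cauchy–Schwarz completes the proof. □

*Proof of Lemma 5.* Let $X\in\mathbb R^{K\times n}$ hold the samples, and put $H=\frac{\eta}{2(1+\eta)}XX^\top$. By (G1), except with probability $2e^{-K/2}$, the spectrum of $XX^\top$ lies in

$$\left[(\sqrt n-2\sqrt K)_+^2,\ (1+\eta)(\sqrt n+2\sqrt K)^2\right].$$

This interval has length at most $12\sqrt{nK}+9\eta n\le13\sqrt{nK}$. On this event, which is determined by the samples, $H$ has spectral width $\Delta\le0.065K$.

Fix the procedure's seed. The span $W$ of earlier queries and answers is invariant under $P$, and the action of $P$ on $W$ is known. We may therefore assume that there are exactly $j$ queries, each a unit vector orthogonal to the current $W$.

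First consider a reference experiment in which $X$ is standard Gaussian and independent of $P$. Given $r$, rotation invariance shows the following by induction. After $i$ products, $\dim W=2i$ and $P|_{W^\perp}$ is conditionally uniform of rank $r-i$. The next query $z$ has answer $\beta z+\sqrt{\beta(1-\beta)}\,z'$, where

$$\beta\sim\operatorname{Beta}\left(\tfrac{r-i}2,\tfrac{K-r-i}2\right)$$

and $z'$ is an independent uniform unit vector orthogonal to $W$ and $z$.

The actual experiment has density $(1+\eta)^{-nr/2}e^{\operatorname{tr}(PH)}$ relative to the reference experiment. The contribution of $P|_W$ to $\operatorname{tr}(PH)$ is determined by the transcript. Integrating out $P|_{W^\perp}$ gives the posterior, on the support of the prior:

$$\pi(r)\ \propto\ \lambda^r\,\Phi_{r-j}\prod_{i=0}^{j-1}\left[\Gamma\!\left(\tfrac{r-i}2\right)\Gamma\!\left(\tfrac{K-r-i}2\right)\right]^{-1}.\tag{11}$$

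Here $\lambda>0$ depends only on the transcript. The function $\Phi$ refers to the compression of $H$ to the final $W^\perp$, which has dimension $K-2j$.

Log-convexity of $\Gamma$ gives $\Gamma(a+\frac12)^2\le a\Gamma(a)^2$, and hence

$$\frac{\Gamma(a)^2}{\Gamma(a-\frac12)\Gamma(a+\frac12)}\ge1-\frac1{2a}.$$

These factors telescope in (11). Apply Lemma 8 with $\ell=K-r-j+1\ge0.35K$. For every interior point $r$ of the support,

$$\frac{\pi(r-1)\pi(r+1)}{\pi(r)^2}\ge\left(1-\frac jr\right)\left(1-\frac j{K-r}\right)\sqrt{1-\frac{0.13}{0.35}}>\frac14.\tag{12}$$

Thus $\pi(r-1)+\pi(r+1)\ge\pi(r)$, which forces $\pi(r)\le1/2$. The two endpoints have total prior probability at most $10/K$. Adding this and the exceptional probability for $X$ proves the lemma. □

## C COUNTING REVEALS

### C.1 SIMULATION FROM SAMPLES AND PROJECTOR PRODUCTS

Condition on $P$. At step $t$ of the reduced or ideal run, expose $Y^\top u_t$ and then $Y\Pi_t$. These exposures contain everything the run uses about $Y$. Write $Y=G_0M^{1/2}$ with $G_0$ standard Gaussian. Since $\Pi_t$ commutes with $M$, the exposures are equivalent to $G_0^\top u_t$ and $G_0\Pi_t$. By (G2), the block $(I-U_tU_t^\top)G_0(I-\Pi_t)$ remains standard Gaussian.

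We can therefore generate $(I-\Pi_{t-1})Y^\top u_t$ as $(I-\Pi_{t-1})x_t$, using independent samples $x_t\sim N(0,M)$. The other component of $Y^\top u_t$ is already known. Put $X=[x_1,\dots,x_n]$. Because the projectors increase,

$$(I-\Pi_{t-1})Y^\top U_t=(I-\Pi_{t-1})[x_1,\dots,x_t,0,\dots,0].\tag{13}$$

At a reveal, the single product $Pb_t$ determines $\Pi_t$. Consider the unit vectors along $Pb_t$ and $(I-P)b_t$, omitting either if it vanishes. The unexposed parts of their images under $Y$ are independent Gaussians with covariances $(1+\eta)(I-U_tU_t^\top)$ and $I-U_tU_t^\top$. They can be drawn without further access to $P$.

Hence the ideal run can be simulated from $X$ and at most $j$ products with $P$. For large $K_0$, Lemma 5 gives

$$\Pr_{\rm ideal}(\widehat r=r)\le0.6.\tag{14}$$

The same exposure shows that, when $b_t\ne0$, the vector $Yb_t$ has a nondegenerate Gaussian component orthogonal to $u_1,\dots,u_t$, since $d>n$. A causal reveal therefore changes the response almost surely. This justifies recovering the state from the history in Section 4.2.

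*Proof of Lemma 6.* Couple the true and reduced runs using the same seeds. They agree unless the reduced run reaches $j$ reveals or one of its suppressed coins $J_t'$ equals $1$.

Along the reduced run, $\|ZZ^\top v_t\|^2\le\|Z\|_F^2\|Z^\top U_n\|_F^2$. The two factors are chi-squared with $dn^4$ and $n^5$ degrees of freedom. By Cauchy–Schwarz, their product has mean at most $3dn^9$. Thus

$$\sum_t\mathbb Ep_t'\le\frac6{n^2K^2S}\le0.01.$$

By (G3), passing to the ideal run changes probabilities by at most another $0.01$ when $K_0$ is large. A successful algorithm recovers $r$ in the true run with probability at least $0.9\Pr(\mathcal E)\ge0.89$. With (14),

$$0.89\le0.6+\Pr_{\rm ideal}(N_{\rm rev}=j)+0.02.\qquad\square$$

### C.2 THE INFORMATION IN EXACT QUADRATIC FORMS

*Proof of Lemma 7.* Choose Frobenius-orthonormal symmetric $n\times n$ matrices $\Lambda_1,\dots,\Lambda_n$ online. Require that $\Lambda_t$ be supported on the leading $t\times t$ block and that $a_ta_t^\top\in\operatorname{span}(\Lambda_1,\dots,\Lambda_t)$. Gram–Schmidt achieves this, with an arbitrary new element whenever a query is dependent. Define

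$$y_t=\mu_t+n^{-4}\langle\Lambda_t,\Xi\rangle,\qquad \mu_t=\left\langle\Lambda_t,\ U_t^\top Y(I-\Pi_{t-1})Y^\top U_t\right\rangle.$$

Expanding (7) in this basis gives

$$\zeta_t=n^{-2}+\sum_{i\le t}\langle a_ta_t^\top,\Lambda_i\rangle\left(y_i+\langle\Lambda_i,U_i^\top Y\Pi_{i-1}Y^\top U_i\rangle\right).\tag{15}$$

Equations (6) and (15) make the run a deterministic function of $\omega=(\text{algorithm seed},P,Y)$ and the sequence $(y_t,J_t)_{t\le n}$. Given that sequence, $v_{t+1}$ depends on $Y$ only through $(\Pi_i,Y\Pi_i)_{i\le t}$.

Let $\mathbb P$ be the law of $\omega$ and this sequence in the ideal run. By (G2), the conditional law of $y_t$ given $\omega$ and the past is $N(\mu_t,2n^{-8})$. By (13), $|\mu_t|\le\|X\|_F^2$, so $\mathbb E_{\mathbb P}\mu_t^2\le4n^4$.

Define a second law $\mathbb Q$. It gives $\omega$ the same distribution and independently draws each $y_t$ from $N(0,2n^4)$. The $J_t$ are independent fair coins until $j$ of them equal $1$, and zero afterwards. The expected conditional divergence of $y_t$ is

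$$6\log n+\frac{2n^{-8}+\mathbb E_{\mathbb P}\mu_t^2}{4n^4}-\frac12\le6\log n+1.$$

Each coin contributes at most $\log2$. By the chain rule,

$$\operatorname{KL}(\mathbb P\|\mathbb Q)\le n(6\log n+2).\tag{16}$$

Under $\mathbb Q$, condition on the seed, on $P$ and on the whole sequence $(y_t,J_t)$. The rows of $Y$ remain independent $N(0,M)$. The run now consults $Y$ only at reveals, through $Y^\top v_t$ and then $Y\Pi_t$.

Consider a reveal at time $t$. The map $(I-\Pi_{t-1})Y^\top$ vanishes on the span of the earlier reveal queries. On the orthogonal complement of that span it is an unexposed Gaussian block, by (G2). Given the earlier exposures, $b_t$ is therefore centered Gaussian with covariance at most $2I_K$. The conditional mean of $e^{\|b_t\|^2/8}$ is at most $2^{K/2}$. Since there are at most $j$ reveals,

$$\mathbb E_{\mathbb Q}\exp\left(\tfrac18\sum_tJ_t\|b_t\|^2\right)\le2^{jK/2}.$$

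Finally, apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}f\le\operatorname{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$. With (16) and $j=K/20$, it gives

$$\mathbb E_{\mathbb P}\sum_tJ_t\|b_t\|^2\le8n(6\log n+2)+4jK\log2\le C(K^2+n\log n).\qquad\square$$
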